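# The optimal rate of normal approximation in a single-index model with multiple-links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-index model with multiple-links (SIMML) relates the outcome in each arm of a randomized trial to one common linear combination of the covariates. Its profile spline estimator is known to be asymptotically normal under misspecification. In this paper, we determine how accurate that approximation can be. We assume a fixed dimension and number of arms, a well-separated best index, a covariate density bounded below on a known ball, and noise with bounded conditional third moments and positive Lipschitz standard deviations. The density and the mean functions have known Hölder smoothness $s\in(5/4,4]$. With graded knots and a leverage correction, every linear contrast of the free index coefficients, standardized by its true asymptotic standard deviation, is within Kolmogorov distance $O(n^{-\min\{1/2,\,(4s-5)/(4s+4)\}})$ of the standard normal law. Uniformly over such a class, with sufficiently large defining constants, no estimator approaches the same limit faster. The parametric rate $n^{-1/2}$ is thus attainable exactly when $s\ge7/2$.

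*Keywords:* Single-index models; Berry–Esseen bound; Minimax lower bound; Misspecification

## 1. Introduction

Individualized treatment decisions depend on knowing which baseline characteristics modify the effect of a treatment. The SIMML of Park et al. (2020) combines these characteristics into one index, with a nonparametric link for each treatment. Their main result, Theorem 2, builds on Wang and Yang (2009). It states that the profile spline estimator of the index is asymptotically normal, whether or not the model is correct. It requires four derivatives and a number of knots $N$ with $n^{1/6}\ll N\ll n^{1/5}(\log n)^{-2/5}$. No rate of convergence to the limit is given, and their simulations show that the approximation can be poor at realistic sample sizes.

Misspecified single-index fits were also studied by Hall (1989) and Ichimura and Lee (2010). Further work on index estimation covers efficiency (Kuchibhotla and Patra, 2020), second-order stochastic expansions (Xia et al., 2012), finite-sample analysis (Andresen, 2014), and the variance cost of smoothing under Gaussian designs (Xu et al., 2026). Closest to our upper bound are the Berry–Esseen bound of Robinson (1995) and the Edgeworth expansions of Nishiyama and Robinson (2000) and Cattaneo et al. (2025). These concern the density-weighted average derivative, an explicit U-statistic which in general does not estimate the best index of a misspecified model. Closest to our lower bound are second-order minimax results for squared error (Dalalyan et al., 2006; Butucea and Meziani, 2011). We know of no earlier Berry–Esseen bound for the misspecified profile estimator, and of no lower bound on this approximation error that holds for all estimators of the index.

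Here we prove a uniform Berry–Esseen bound for the profile estimator with graded knots, and for a leverage-corrected version of it. We add one condition, Lipschitz continuity of the noise standard deviations, to the distributional assumptions of Park et al. (2020). The corrected estimator then attains the rate $n^{-1/2}$, with three moments and no logarithmic factor. Under the same added condition, we find the minimax rate of normal approximation for every smoothness $s\in(5/4,4]$. We also give an example in which the uncorrected estimator, with the previously recommended number of knots, has error of exact order $N/\sqrt n\gg n^{-1/3}$.

## 2. A single-index model with multiple-links (SIMML)

We observe independent copies $O_1,\dots,O_n$ of $O=(T,X,Y)$. The covariate $X$ lies in a known ball of $\mathbb R^p$, $p\ge2$, which we scale to be the unit ball. The treatment $T\in\{1,\dots,K\}$ is independent of $X$ and has probabilities $\pi_t$. The outcome satisfies

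$$Y=m_T(X)+\sigma_T(X)\epsilon,\qquad \mathbb E(\epsilon\mid T,X)=0,\quad \mathbb E(\epsilon^2\mid T,X)=1. \tag{1}$$

The SIMML postulates $m_t(x)=g_t(\alpha^\top x)$ for all $t$. We do not assume this. Instead, put

$$g_t(u;\alpha)=\mathbb E\{m_t(X)\mid \alpha^\top X=u\},\qquad R(\alpha)=\mathbb E\{Y-g_T(\alpha^\top X;\alpha)\}^2. \tag{2}$$

The target $\alpha_0$ minimizes $R$ over $\Theta=\{\alpha:|\alpha|=1,\ \alpha_p\ge c_\Theta\}$, where $c_\Theta\in[0,1)$ is fixed. We parametrize $\Theta$ by $\alpha_{-p}=(\alpha_1,\dots,\alpha_{p-1})^\top$.

## 3. Estimation

The density of $\alpha^\top X$ vanishes at $\pm1$, so the placement of the knots matters. Fix $s\in(5/4,4]$. Let $0=y_0<\dots<y_N=1$ be the first $N+1$ terms of the sequence $0,1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$, in increasing order. In each group we use the $2N+3$ normalized cubic B-splines on $[-1,1]$ with knots

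$$\pm\cos\left(\frac\pi2y_j^{\rho}\right)\quad(j=0,\dots,N),\qquad \rho=\frac{2s-1}{p+2s-1}. \tag{3}$$

These spline spaces are nested in $N$.

For a given $\alpha$, regress $Y$ on the B-splines in $\alpha^\top X$ within each group. Let $\mathbb S_\alpha$ be the resulting $n\times n$ projection matrix and $\hat e_i(\alpha)$ the residuals. For $\lambda\in\{0,1\}$, define

$$Q(\alpha)=\frac1n\sum_{i=1}^n\{1+\lambda(\mathbb S_\alpha)_{ii}\}\,\hat e_i(\alpha)^2,\qquad \hat\alpha^{(\lambda)}\in\arg\min_{\alpha\in\Theta}Q(\alpha). \tag{4}$$

Any measurable minimizer may be used, and any point of $\Theta$ if there is none.

The choice $\lambda=0$ gives the profile criterion of Park et al. (2020). The choice $\lambda=1$ cancels the leading effect of each observation on its own fitted value. Removing such terms is a familiar device for quadratic forms (e.g., Kline et al., 2020).

## 4. Asymptotic theory

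Write $C^s$ for the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ means Lipschitz. Fix constants $C_0\ge1$ and $c_0>0$, and an indicator $\iota\in\{0,1\}$.

**Assumption 1.** We have $\alpha_{0,p}\ge c_\Theta+1/C_0$, and $R(\alpha)-R(\alpha_0)\ge|\alpha-\alpha_0|^2/C_0$ on $\Theta$.

**Assumption 2.** For each $t$, $\pi_t\ge1/C_0$ and $\|m_t\|_{C^s}\le C_0$.

**Assumption 3.** On the unit ball, the density $f$ of $X$ satisfies $f\ge1/C_0$ and $\|f\|_{C^s}\le C_0$.

**Assumption 4.** We have $\mathbb E(|\epsilon|^3\mid T,X)\le C_0$ and $1/C_0\le\sigma_t\le C_0$. If $\iota=1$, then also $\|\sigma_t\|_{C^1}\le C_0$.

**Assumption 5.** The integer $N$ satisfies $N\ge n^{c_0}$, $N^3\le n^{1-c_0}$ and $N^{2s-1}\le n$.

Assumption 1 holds for some $C_0$ whenever the minimizer is unique and interior, with a positive definite Hessian. Let $\mathcal P_{s,\iota}$ be the class of laws satisfying Assumptions 1 to 4.

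Let $\Sigma=H^{-1}WH^{-1}$ be the covariance matrix in Appendix A. For any estimator $\tilde\alpha$, we measure the error of the normal approximation by

$$d_n(\tilde\alpha,P)=\sup_{v\ne0}\ \sup_{x\in\mathbb R}\left|P\left\{\frac{\sqrt n\,v^\top(\tilde\alpha_{-p}-\alpha_{0,-p})}{(v^\top\Sigma v)^{1/2}}\le x\right\}-\Phi(x)\right|.$$

Throughout, $c$ and $C$ are positive constants depending only on $p,K,s,c_\Theta,c_0,C_0$.

**Theorem 1** (*Berry–Esseen bound*). *Let $5/4<s\le4$ and $\lambda,\iota\in\{0,1\}$. With the knots (3), and under Assumption 5,*

$$\sup_{P\in\mathcal P_{s,\iota}}d_n(\hat\alpha^{(\lambda)},P)\le Cr_n,\qquad r_n=\frac{N^{2-\lambda-\iota}}{\sqrt n}+\frac{N^3}{n}+\sqrt n\,N^{1-2s}. \tag{5}$$

Under the $C^4$ conditions of Park et al. (2020), Theorem 1 has three consequences.

- Take $s=3$, $\lambda=\iota=0$ and $n^{1/6}\le N\le n^{1/5}$. The bound is $CN^2/\sqrt n\to0$. By the Cramér–Wold device, this gives asymptotic normality throughout their range of $N$, for the knots (3).
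- Take $s=4$, $\lambda=1$ and $N=\lfloor n^{1/8}\rfloor$. The bound is $Cn^{-3/8}$, without any continuity of $\sigma_t$.
- If the $\sigma_t$ are Lipschitz, take $s=4$, $\lambda=1$ and $N=\lfloor n^{1/7}\rfloor$. The bound is $Cn^{-1/2}$.

**Theorem 2** (*Minimax optimality*). *Let $5/4<s\le4$, and let $C_0$ be sufficiently large in terms of $p,K,s,c_\Theta$. For all large $n$,*

$$c\,r_n^*\le\inf_{\tilde\alpha}\sup_{P\in\mathcal P_{s,1}}d_n(\tilde\alpha,P)\le C\,r_n^*,\qquad r_n^*=n^{-\min\left\{\frac12,\ \frac{4s-5}{4s+4}\right\}}, \tag{6}$$

*where the infimum is over all estimators. The upper bound is attained by $\hat\alpha^{(1)}$ with $N=\lfloor n^{\min\{3/(4s+4),\,1/(2s-1)\}}\rfloor$. The lower bound holds even if $X$ is known to be uniform and the noise is known to be standard normal.*

**Theorem 3** (*Exact rate without the correction*). *Let $2<s\le4$, and let $C_0$ be sufficiently large. There is a law $P\in\mathcal P_{s,1}$, with a correctly specified SIMML, Gaussian noise and infinitely differentiable $m_t,\sigma_t,f$, such that*

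$$d_n(\hat\alpha^{(0)},P)\asymp N/\sqrt n$$

*whenever the knots are (3), Assumption 5 holds, and $n^{1/(2s)}\ll N\ll n^{1/4}$.*

Appendix B contains the proofs.

## 5. Discussion

The three terms of (5) have different origins. The first contains the classical Berry–Esseen term and the own-observation bias. The second is the variance of a degenerate U-statistic in the score, and the third is the spline approximation bias. The last two have counterparts in Robinson (1995). Theorem 2 shows that no method avoids the trade-off between them.

The number $5/4$ is the threshold $2k+1/4$ of Bickel and Ritov (1988) for quadratic functionals, evaluated at $k=1/2$. This reflects the fact that the gradient of $R$ contains a product of two unknown functions, one of them differentiated. The threshold $7/2$ is not visible in first-order theory.

The results have limits. The knots use $s$ and the radius of the support. The statistic is standardized by the true $\Sigma$, and we do not treat studentization. Optimality is proved only for Lipschitz $\sigma_t$, and we do not claim that (5) is sharp when $\iota=0$.

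## Appendix A. The asymptotic covariance matrix

Let $\nabla$ denote differentiation in $\alpha_{-p}$, and put $\gamma=\gamma(t,x;\alpha)=g_t(\alpha^\top x;\alpha)$. Then

$$H=\nabla^2R(\alpha_0),\qquad W=4\,\mathbb E\left\{(Y-\gamma)^2\,\nabla\gamma\,\nabla\gamma^\top\right\}\Big|_{\alpha=\alpha_0}.$$

Lemma 1 shows that $H$ exists and is bounded, and Assumption 1 gives $H\succeq(2/C_0)I$. Lemma 2 shows that $W$ is positive definite.

Formula (A.2) of Park et al. (2020) has additional terms involving the gradients of the arm-specific risks. These vanish when the SIMML is correct or $K=1$. Under independent treatment assignment, Theorem 1 shows that the matrix above is the appropriate one in general.

## Appendix B. Proof

### B.1. Preliminaries

We write $\mathbb P_n$ for the sample average and $\|\cdot\|_q$ for the $L^q(P)$ norm.

*Lifting to a sphere.* The first $p$ coordinates of a uniform point on the unit sphere $\mathcal S\subset\mathbb R^{p+2}$ are uniform on the ball. We therefore regard $X$ as a point of $\mathcal S$ with density proportional to $f$, and pad $\alpha$ with two zeros.

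The symbol $\partial^l$ denotes any derivative of order $l$ in $\alpha$, or in $(\alpha,x)$, in a fixed finite system of charts. Derivatives of Lipschitz functions are understood almost everywhere. Locally, $\alpha$ is the image of a fixed unit vector under a rotation $\mathcal R_\alpha$ that is smooth in $\alpha$.

Let $\Pi_\alpha$ average a function over the rotations of $\mathcal S$ that fix $\alpha$. Conjugating by $\mathcal R_\alpha$ shows that $\Pi_\alpha F(x)$ has joint $C^a$ norm at most $C\|F\|_{C^a}$ for $1\le a\le4$. Hence $\gamma=\Pi_\alpha(m_tf)/\Pi_\alpha f$ is jointly $C^s$.

*Cells.* Number the B-splines $B_j$ of all groups consecutively. Let $t_j$ be the group of $B_j$, let $I_j$ be its support, and let $\langle j\rangle\ge1$ be its position counted from the nearer end of $[-1,1]$. *Cell $j$* is the set $\{t=t_j,\ \alpha^\top x\in I_j\}$, with indicator $1_j$. Put

$$h_j=N^{-\rho}\langle j\rangle^{\rho-1},\qquad \mu_j=\langle j\rangle^ph_j^{p+1},$$

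so that $c/N\le h_j\le N^{-\rho}$.

Each knot interval in $I_j$ has length of order $h_j$ in the variable $\arccos u$, length of order $\langle j\rangle h_j^2$ in $u$, and probability of order $\mu_j$. On cell $j$, first derivatives of $u=\alpha^\top x$ are bounded by $C(1-u^2)^{1/2}\le C\langle j\rangle h_j$, and higher derivatives by $C$. The chain rule gives

$$|\partial^lB_j(\alpha^\top x)|\le Ch_j^{-l}\qquad(l\le3). \tag{B.1}$$

Our choice of $\rho$ gives $\mu_jh_j^{2s-1}=N^{1-2s}h_j$. Since $\sum h_j+\sum\mu_j\le C$, Hölder's inequality and $h_j\ge c/N$ give

$$\sum_j\mu_jh_j^a\le CN^{-a}\qquad(-1\le a\le2s-1). \tag{B.2}$$

Next, $\mu_jh_j^2=N^{-q}\langle j\rangle^{q-3}$ with $q=\rho(p+3)$. Here $q\le3$ if $s\le2$, and $q<2s-1$ if $s>2$. Also $\sum_j(\mu_jh_j^2)^{-1/2}\le C(N^{5/2}+N^{q/2})\log(2N)$. Thus Assumption 5 implies

$$\max_j(n\mu_jh_j^2)^{-1}\le Cn^{-c},\qquad \sum_j(n\mu_jh_j^2)^{-1/2}\le Cn^{1/2-c}r_n. \tag{B.3}$$

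Weighted geometric means of the terms in (5) give

$$r_n\ge\max\{r_n^*,\ N^{1/2-s},\ N^{2-s}n^{-1/4}\},\qquad r_n\ge N^{1-s}\ \text{ if }\iota=0\text{ or }s\le2. \tag{B.4}$$

*Matrices.* Write $\Gamma\prec w_j$ if $|\Gamma_{jk}|\le Cw_j\exp(-c|j-k|)$. All weights used below satisfy $w_j/w_k\le C(1+|j-k|)^C$. Consequently, weights multiply under matrix products, and $|x^\top\Gamma y|\le C\sum_jw_j(x_j^2+y_j^2)$.

Put $b_j=\mu_j^{-1/2}1\{T=t_j\}B_j(\alpha^\top X)$, and define

$$G=\mathbb E\,bb^\top,\quad \gamma_N=b^\top G^{-1}\mathbb E(bY),\quad e=Y-\gamma_N,\quad R_N=\mathbb Ee^2.$$

All of these depend on $\alpha$.

*Standard results.* We use the following.

**(T1)** The $j$th B-spline coefficient of a cubic spline is at most $C$ times its supremum on $I_j$. If, for each $j$, a function is within $\varepsilon_j$ of a cubic polynomial on the union of the supports that meet $I_j$, then some spline is within $C\varepsilon_j$ of it on each $I_j$ (de Boor, 2001).

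**(T2)** A symmetric matrix of bounded bandwidth with eigenvalues in $[c,C]$ has inverse $\prec1$ (Demko et al., 1984).

**(T3)** Let $F_\theta$ be indexed by a ball of radius $\varrho$ in a fixed dimension. Suppose $|F_\theta|\le\chi$ and $|F_\theta-F_{\theta'}|\le D\chi|\theta-\theta'|/\varrho$, with $D\ge1$. Then
$$\Big\|\sup_\theta|\sqrt n(\mathbb P_n-\mathbb E)F_\theta|\Big\|_3\le C\sqrt{\log(2D)}\,\|\chi\|_2+Cn^{-1/6}\|\chi\|_3$$
(van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.14.5).

**(T4)** For a random vector of any dimension with $|\zeta|\le B$, we have $|(\mathbb P_n-\mathbb E)\zeta|\le C(\|\zeta\|_2\sqrt{x/n}+Bx/n)$ with probability at least $1-2\exp(-x)$ (Pinelis, 1994).

**(T5)** For real $\zeta$, $\|(\mathbb P_n-\mathbb E)\zeta\|_{3/2}\le Cn^{-1/3}\|\zeta\|_{3/2}$ (von Bahr and Esseen, 1965).

The density of $\alpha^\top X$ is of order $(1-u^2)^{(p-1)/2}$. On the middle half of a knot interval, it is comparable to its maximum over that interval. Equivalence of norms for cubics and (T1) therefore show that $G$ has eigenvalues in $[c,C]$. By (T2), $G^{-1}\prec1$.

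### B.2. Four lemmas

Put $M_l=1+N^{l-s}\log(2N)$, and note that $M_1\le C$.

**Lemma 1.** *For every $N\ge1$, the following hold uniformly in $\alpha$.*

*(a) For $l\le3$, $|\partial^l\gamma_N|\le CM_l$. On cell $j$, also $|\partial^l\gamma_N|\le Ch_j^{-l}$ and $|\gamma-\gamma_N|\le Ch_j^s$.*

*(b) For $l<s$, $\|\partial^l(\gamma-\gamma_N)\|_1\le CN^{l-s}$. Also $\|\partial(\gamma-\gamma_N)\|_2\le CN^{1-s}$.*

*(c) The function $R$ has bounded second derivatives, equicontinuous over $\mathcal P_{s,\iota}$. Moreover,*
$$|R_N-R|+|\partial(R_N-R)|\le CN^{1-2s},\quad|\partial^2(R_N-R)|\le CN^{2-2s},\quad|\partial^3R_N|\le C\{1+N^{3-2s}\log(2N)\}.$$

**Proof.** *Step 1: approximation.* We first show that if $x\mapsto g(\alpha^\top x)$ has bounded $C^a(\mathcal S)$ norm, $1\le a\le4$, then

$$\text{some spline is within }Ch_j^a\text{ of }g\text{ on each }I_j. \tag{B.5}$$

By (T1), it suffices to find local cubics. The claim is trivial for bounded $N$, and by symmetry we may work on $0\le\varphi=\arccos u\le3\pi/4$.

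The function $\tilde g(\varphi)=g(\cos\varphi)$ is even and $C^a$. After subtracting an affine function of $\cos\varphi$ with bounded coefficients, we have $|\tilde g^{(l)}(\varphi)|\le C\varphi^{a-l}$ for $l<a$. This settles the case of bounded $\langle j\rangle$.

Otherwise put $\varphi_j=\langle j\rangle h_j$. For $y\asymp1$, the function $y\mapsto\tilde g(\varphi_jy)$ has $C^a$ norm at most $C\varphi_j^a$. The change of variable $y\mapsto(1-\cos\varphi_jy)/\varphi_j^2$ and its inverse are smooth uniformly in $j$, and the new variable is affine in $u$. Taylor expansion in it, over an interval of length $C/\langle j\rangle$, has error at most $C(\varphi_j/\langle j\rangle)^a=Ch_j^a$. This proves (B.5).

Apply (B.5) to $\gamma$, obtaining a spline $\tilde\gamma$. We have $\gamma_N-\tilde\gamma=b^\top G^{-1}\mathbb E\{b(\gamma-\tilde\gamma)\}$ and $G^{-1}\prec1$. Hence $|\gamma-\gamma_N|\le Ch_j^s$ on cell $j$.

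*Step 2: derivatives of the coefficients.* Let $\beta$ be $B_j$ or $B_jB_k$, and put $I(\alpha)=\int_{\mathcal S}F(x)\beta(\alpha^\top x)\,dx$. Substituting $x=\mathcal R_\alpha x'$ places all derivatives on $F$. Alternatively, we can place one derivative on $F$, substitute back, and use (B.1) for the rest. Thus

$$|\partial^lI|\le C\mu_j\min\{\|F\|_{C^l},\ h_j^{1-l}\|F\|_{C^1}\}\qquad(1\le l\le4). \tag{B.6}$$

If $\|F\|_{C^s}\le C$, mollification at scale $h_j$ with a higher-order kernel gives $F^\circ$ with $\|F^\circ\|_{C^l}\le C(1+h_j^{s-l})$ and $\|F-F^\circ\|_{C^1}\le Ch_j^{s-1}$. Applying (B.6) to both parts gives $|\partial^lI|\le C\mu_j(1+h_j^{s-l})$.

Take $F=f$ and $F=m_tf$. Leibniz's rule gives, for $l\le4$,

$$\partial^lG,\ \partial^lG^{-1}\prec1+h_j^{s-l},\qquad|\partial^l\eta_j|\le C(1+h_j^{s-l}), \tag{B.7}$$

where $\eta_j(\alpha)$ is the coefficient of $B_j$ in $\gamma_N$. With (B.1), this gives $|\partial^l\gamma_N|\le Ch_j^{-l}$ on cell $j$.

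*Step 3: telescoping.* Let $N\le N'\le2N$. By nestedness, $\gamma_{N'}-\gamma_N$ is a spline in the finer basis. Its coefficients are at most $Ch_j^s$, by Step 1 and (T1). Their fourth derivatives are at most $Ch_j^{s-4}$ by (B.7), because knot insertion takes local convex combinations that do not depend on $\alpha$. The Landau–Kolmogorov interpolation inequality then bounds their $l$th derivatives by $Ch_j^{s-l}$. By (B.1),

$$|\partial^l(\gamma_{N'}-\gamma_N)|\le Ch_j^{s-l}\quad\text{on cell }j\qquad(l\le3).$$

Summing along $1,2,4,\dots,N$ completes (a). Summing along $N,2N,4N,\dots$ and using (B.2) proves (b).

Finally, $R_N-R_{N'}=\mathbb E(\gamma_{N'}-\gamma_N)^2$, so $|\partial^l(R_N-R_{N'})|\le C\sum_j\mu_jh_j^{2s-l}$ for $l\le3$. The same two summations give the bounds in (c). The modulus of continuity of $\partial^2R$ at distance $\delta$ is at most $C\inf_N(N^{2-2s}+N\delta)$, which proves equicontinuity. □

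From now on, Assumption 5 is in force. Let $\psi=\nabla e^2-\mathbb E\nabla e^2$, evaluated at $\alpha_0$, and let $W_N=\mathbb E\psi\psi^\top$. By Lemma 1, $\|\psi\|_3\le C$.

**Lemma 2.** *We have $W\succeq cI$ and $|W_N-W|\le Cr_n$.*

**Proof.** Let $|v|=1$ and $u=\alpha_0^\top X$. Then $v^\top\nabla\gamma$ is a function of $(T,u)$ plus $g_T'(u)\dot\alpha^\top X$, where $\dot\alpha\perp\alpha_0$ and $|\dot\alpha|\ge1$. Its conditional variance given $(T,u)$ is at least $c\,g_T'(u)^2(1-u^2)$. This is $c$ times the squared spherical gradient of $\gamma$. By the Poincaré inequality on $\mathcal S$,
$$v^\top Wv\ge c\,\mathbb E\operatorname{Var}(\gamma\mid T)=c\{\mathbb E\operatorname{Var}(Y\mid T)-R(\alpha_0)\}\ge c\sup_{\alpha\in\Theta}\{R(\alpha)-R(\alpha_0)\}.$$
The right side is bounded below by Assumption 1.

Now expand $W_N=4\mathbb E(e^2\nabla\gamma_N\nabla\gamma_N^\top)-\nabla R_N\nabla R_N^\top$ about $W$, using Lemma 1 and $\nabla R(\alpha_0)=0$. Apart from an error $C(N^{-s}+N^{2-2s})\le Cr_n$, each entry of $W_N-W$ is a linear combination of terms $\partial\phi(\alpha_0)$, where
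$$\phi(\alpha)=\mathbb E\{F\cdot(\gamma-\gamma_N)(\alpha)\},\qquad F=\left[\{\sigma_T^2+(m_T-\gamma)^2\}\,\partial\gamma\right]_{\alpha=\alpha_0}.$$

If $\iota=0$ or $s\le2$, then $|\partial\phi|\le CN^{1-s}\le Cr_n$ by (B.4).

Otherwise $F$ is Lipschitz. By (B.5), $\mathbb E(F\mid T,\alpha^\top X)$ is within $Ch_j$ of a spline, and $\gamma-\gamma_N$ is orthogonal to all splines. Hence $|\phi|\le C\sum\mu_jh_j^{s+1}\le CN^{-s-1}$ for all $\alpha$. Lemma 1(b) gives $|\partial^2\phi|\le CN^{2-s}$. Interpolation yields $|\partial\phi|\le CN^{1/2-s}\le Cr_n$. □

We next decompose the criterion. Put $\hat G=\mathbb P_nbb^\top$, $z=\sqrt n\,\mathbb P_n(be)$ and $\hat d=n^{-1/2}b^\top\hat G^{-1}z$. When $\hat G$ is invertible, we have exactly

$$Q=\mathbb P_ne^2+V/n,\qquad V=-z^\top\hat G^{-1}z+\lambda\,\mathbb P_n\{b^\top\hat G^{-1}b\,(e-\hat d)^2\}. \tag{B.8}$$

Define
$$V_0=-z^\top G^{-1}z+\lambda\,\mathbb P_n(b^\top G^{-1}b\,e^2),\qquad \delta_j=\{\log n/(n\mu_j)\}^{1/2},$$
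$$\chi_j=\mu_j^{-1/2}(1+|Y|)1_j,\qquad Z_j^2=\mathbb P_n\chi_j^2+\sum_{l\le2}h_j^{2l}|\partial^lz_j|^2,$$
where the last sum includes all derivatives of each order. Since $\mathbb E(be)=0$ for every $\alpha$, Lemma 1(a) gives

$$\mathbb E\,\partial^l(b_je)=0,\qquad|\partial^l(b_je)|\le Ch_j^{-l}\chi_j\qquad(l\le3). \tag{B.9}$$

**Lemma 3.** *For large $n$, with probability at least $1-Cn^{-1/2}$, the following hold for all $\alpha$. The matrix $\hat G$ is invertible, and*
$$\max_{l\le2}|\partial^lV|\le C\sum_jh_j^{-2}Z_j^2\le Cn^{1-c},\qquad|\partial(V-V_0)|\le C\sum_jh_j^{-1}\delta_jZ_j^2.$$

**Proof.** The variable $h_j^l\partial^l(b_jb_k)$ has supremum and second moment at most $C/\mu_j$. For $l\le2$, its Lipschitz constant in $\alpha$ is polynomial in $n$. Apply (T4) on a net of polynomial size. With probability at least $1-C/n$, we obtain $\partial^l(\hat G-G)\prec h_j^{-l}\delta_j$ for all $\alpha$ and $l\le2$.

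By (B.3), $\max\delta_j\to0$. Hence (T2) and the resolvent identity give
$$\partial^l\hat G^{-1}\prec h_j^{-l},\qquad\partial^l(\hat G^{-1}-G^{-1})\prec h_j^{-l}\delta_j.$$
These handle the quadratic forms in $z$.

For the correction term, the following bounds hold on cell $j$:
$$|\partial^l(b^\top\hat G^{-1}b)|\le\frac{Ch_j^{-l}}{\mu_j},\qquad|\partial^l\{b^\top(\hat G^{-1}-G^{-1})b\}|\le\frac{Ch_j^{-l}\delta_j}{\mu_j},$$
$$|\partial^le|\le Ch_j^{-l}(1+|Y|),\qquad|\partial^l\hat d|\le Ch_j^{-l}\delta_j\sum_k\exp(-c|j-k|)Z_k.$$
Also $\mathbb P_n\{1_j(1+|Y|)^2\}\le\mu_jZ_j^2$. Because B-splines sum to one and $\hat G$ is bounded, $\mathbb P_n1_j\le C\mu_j$. Leibniz's rule and Cauchy–Schwarz within each cell give both asserted bounds in terms of the $Z_j$.

It remains to bound $n^{-1}\sum h_j^{-2}Z_j^2$. By (B.3), its part involving $\chi_j$ is at most $Cn^{-c}\mathbb P_n(1+|Y|)^2$. By (T5), this is at most $Cn^{-c}$ with probability at least $1-Cn^{-1/2}$.

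The other parts have the form $|\mathbb P_n\zeta|^2$, where $\zeta=(h_j^{l-1}\partial^l(b_je))_j$. By (B.9) and (B.3),
$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2\le CN^3,\qquad|\zeta|\le Cn^{1/2-c}(1+|Y|).$$
With probability at least $1-Cn^{-1/2}$, all $|Y_i|\le\sqrt n$. Truncation at this level changes $\mathbb E\zeta$ by at most $Cn^{-1/2}$ and makes $|\zeta|\le Cn^{1-c}$. Another application of (T4) on a polynomial net gives $\sup_\alpha|\mathbb P_n\zeta|\le Cn^{-c}$. □

The last lemma is a general probabilistic statement. It starts from a theorem of Alberink and Bentkus (2001, 2002), in the form displayed as (1.5) in Bentkus et al. (2009).

Let $\psi_1$ have mean zero and variance one. Let $\kappa$ be symmetric, with $\mathbb E\kappa(o,O)=0$. Put
$$L_1=n^{-1/2}\sum_i\psi_1(O_i),\qquad U=n^{-1}\sum_{i<i'}\kappa(O_i,O_{i'}),\qquad\bar\kappa=\mathbb E\{\kappa(O_1,O_2)\psi_1(O_1)\psi_1(O_2)\}.$$
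Then

$$\sup_x|P(L_1+U\le x)-\Phi(x)|\le C\left(n^{-1/2}\mathbb E|\psi_1|^3+\mathbb E\kappa^2+|\bar\kappa|\right). \tag{B.10}$$

To allow a nonlinear remainder, we adapt the randomized concentration argument of Chen and Shao (2007), which Shao and Zhang (2022) developed for M-estimators. We apply it to $L_1+U$ rather than to $L_1$. Placing $U$ in the remainder would cost its standard deviation instead of its variance.

**Lemma 4.** *Let $L=n^{-1/2}\sum\psi(O_i)$ be a centered vector of fixed dimension, with first coordinate $L_1$ and $\|\psi\|_3\le C$. Put $U_i=n^{-1}\sum_{i'\ne i}\kappa(O_i,O_{i'})$. Let $A,A_i\ge0$ be statistics, where $A_i$ does not depend on $O_i$. Suppose that $n^{-1/2}\le r\le1$ and*
$$\mathbb E\kappa^2+|\bar\kappa|\le Cr,\quad\|U_i\|_3\le\frac{C}{\sqrt n\log n},\quad\|A\|_{3/2}\le C,\quad\|A-A_i\|_{3/2}\le\frac C{\sqrt n}.$$
*If $|S-L_1-U|\le rA(1+|L|)$ with probability at least $1-Cr$, then $\sup_x|P(S\le x)-\Phi(x)|\le Cr$.*

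**Proof.** Put $\xi_i=n^{-1/2}\psi(O_i)$ and $L'=\sum\xi_i1\{|\xi_i|\le1\}$. Then $P(L\ne L')+\mathbb E|L-L'|\le Cn^{-1/2}$, and (T4) gives $\mathbb E\exp(c|L'|)\le C$.

For a large constant $C_1$, let
$$\Lambda=\min(1+|L'|,\ C_1\log n),\qquad\Delta=\min(1,\ rA\Lambda).$$
Define $\Lambda_i$ and $\Delta_i$ in the same way, omitting $\xi_i$ and using $A_i$. With probability at least $1-Cr$, we have $\Delta=rA(1+|L|)$. Write $S_0=L_1+U$. By (B.10), it suffices to prove $P(|S_0-x|\le\Delta)\le Cr$.

Let $\delta=C_2n^{-1/2}$, and let $F_\Delta(w)$ be $w-x$ clipped to $[-\Delta-\delta,\Delta+\delta]$. Put $\zeta_i=\xi_{i1}+U_i$. Then $S_0-\zeta_i$ does not depend on $O_i$, and $\zeta_i$ is centered given the other observations. Thus $\mathbb E\zeta_iF_{\Delta_i}(S_0-\zeta_i)=0$. Since $\sum\zeta_i=L_1+2U$,

$$\mathbb E\sum_i\zeta_i\{F_\Delta(S_0)-F_\Delta(S_0-\zeta_i)\}\le\mathbb E|L_1+2U|(\Delta+\delta)+\sum_i\mathbb E|\zeta_i||\Delta-\Delta_i|. \tag{B.11}$$

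Each summand on the left is nonnegative. On $\{|S_0-x|\le\Delta\}$, it is at least $\min(|\zeta_i|,\delta)^2$.

For large $C_2$, the sum $\sum\min(|\xi_{i1}|,\delta)^2$ has mean at least $3/4$ and variance at most $\delta^2$. Also $\mathbb E\sum U_i^2\le Cr$. By the triangle inequality in $\mathbb R^n$, we have $\sum\min(|\zeta_i|,\delta)^2\ge1/4$ with probability at least $1-Cr$. The left side of (B.11) is therefore at least $\frac14P(|S_0-x|\le\Delta)-Cr$.

On the right side, $\delta\,\mathbb E|L_1+2U|\le Cr$, and
$$\mathbb E|U|\Delta\le\|U\|_2(\mathbb E\Delta)^{1/2}\le Cr,\qquad\mathbb E|L_1|\Delta\le\mathbb E|L-L'|+r\|A\|_{3/2}\|(1+|L'|)^2\|_3\le Cr.$$

Finally, $|\Delta-\Delta_i|\le r\Lambda|A-A_i|+rA_i|\xi_i|$. Since $\Lambda\le1+\Lambda_i$ and $\Lambda\le C_1\log n$, we have $\|\zeta_i\Lambda\|_3\le Cn^{-1/2}$. Independence gives $\|A_i\xi_i\|_{3/2}\le Cn^{-1/2}$. By Hölder's inequality, each term of the last sum in (B.11) is at most $Cr/n$. □

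### B.3. Proof of Theorem 1

**Proof.** We may assume that $r_n$ is smaller than a suitable constant, so that $n$ is large. Put $\theta=\alpha_{-p}-\alpha_{0,-p}$.

*Step 1: the score.* At $\theta=0$, define
$$\kappa(O,O')=-2n^{-1/2}\nabla\{(be)(O)^\top G^{-1}(be)(O')\},\quad\Xi=\nabla(b^\top G^{-1}b\,e^2),\quad D=(1-\lambda)n^{-1/2}\mathbb P_n\Xi.$$
Let $L=\sqrt n\,\mathbb P_n\psi$, and form the vectors $U$ and $U_i$ from $\kappa$ as above. Separating the diagonal of $z^\top G^{-1}z$ in (B.8) gives

$$\sqrt n\,\nabla Q(0)=L+U-D+\sqrt n\,\nabla R_N(0)+n^{-1/2}\nabla(V-V_0)(0). \tag{B.12}$$

By Lemma 1(c), $\sqrt n|\nabla R_N(0)|\le Cr_n$.

*Step 2: the U-statistic.* Each coordinate of $\kappa$ is a sum of three terms $n^{-1/2}\zeta(O)^\top\Gamma\zeta'(O')$. Here $\Gamma\prec h_j^{-1}$, and $\zeta_j,\zeta_j'$ are centered and bounded by $C\chi_j$. In particular, $\kappa$ is degenerate.

The cells have bounded overlap, and $\mathbb E\chi_j^2\le C$ and $\mathbb E\chi_j^3\le C\mu_j^{-1/2}\le C\sqrt n$. By (T3) for a single function, $\|n^{-1/2}\sum_{i'\ne i}\zeta_j'(O_{i'})\|_3\le C$. Hence, using (B.3),
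$$\mathbb E|\kappa|^2\le\frac Cn\sum_jh_j^{-2}\le\frac{CN^3}n,\qquad\mathbb E|U_i|^3\le\frac C{n^3}\sum_jh_j^{-3}\mu_j^{-1/2}\le\frac{CN^3}{n^{5/2}}\le Cn^{-3/2-c_0}.$$

Let $\psi_1=w^\top\psi$ with $|w|\le C$. Then $\bar\kappa=-2n^{-1/2}\nabla(a^\top G^{-1}a)$, where $a(\alpha)=\mathbb E(be\psi_1)=\mathbb E(bF)$ and
$$F=-2w^\top\nabla\gamma_N(\alpha_0)\left[\sigma_T^2+\{m_T-\gamma_N(\alpha)\}\{m_T-\gamma_N(\alpha_0)\}\right].$$

We always have $|a_j|\le C\mu_j^{1/2}$ and $|\nabla a_j|\le CN\mu_j^{1/2}$. By (B.7), $|\bar\kappa|\le CN/\sqrt n$, which is at most $Cr_n$ if $\iota=0$.

If $\iota=1$, then $F$ has joint $C^1$ norm at most $CM_2$. Now (B.6) gives $|\nabla a_j|\le CM_2\mu_j^{1/2}$. So $|\bar\kappa|\le CM_2/\sqrt n\le Cr_n$, by (B.4).

*Step 3: the diagonal term.* We have $|\Xi|\le C\sum h_j^{-1}\chi_j^2$. Therefore $|\mathbb E\Xi|\le CN^2$, and (B.3) gives
$$\mathbb E|\Xi|^{3/2}\le C\sum_jh_j^{-3/2}\mu_j^{-1/2}\le Cn^{1/2-c}N^{3/2}.$$

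Also $\mathbb E\Xi=\nabla\operatorname{tr}(G^{-1}\Omega)$, where $\Omega=\mathbb E[bb^\top\{\sigma_T^2+(m_T-\gamma_N)^2\}]$. If $\iota=1$, then (B.6) gives $\partial\Omega\prec1$, so $|\mathbb E\Xi|\le CN$. By (T5),

$$|\mathbb ED|\le C(1-\lambda)N^{2-\iota}n^{-1/2},\qquad\|D-\mathbb ED\|_{3/2}\le C(1-\lambda)Nn^{-1/2-c}. \tag{B.13}$$

Thus $\|D\|_{3/2}\le Cr_n$. Each summand of $D$ has $L^{3/2}$ norm at most $Cr_nn^{-2/3}$.

*Step 4: a dominating statistic.* Choose a small constant $\theta_*$ such that $\{|\theta|\le\theta_*\}$ is interior to $\Theta$ and $\nabla^2R\succeq I/C_0$ there. This is possible by Lemma 1(c). Put
$$J=r_n^{-1}\sup_{|\theta|\le\theta_*}|(\mathbb P_n-\mathbb E)\nabla^2e^2|.$$

This class has envelope $CM_2(1+|Y|)$ and Lipschitz constant $CM_3(1+|Y|)$. By (T3), $\|J\|_3\le CM_2\sqrt{\log(2M_3)}/(\sqrt n\,r_n)$. This is bounded: for $s>3$, $M_2$ and $M_3$ are bounded, and for $s\le3$, (B.4) gives $r_n\ge\max(n^{-7/16},N^{2-s}n^{-1/4})$.

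Let $\bar\chi_j=\sup_{|\theta|\le1/N}\chi_j$. Define $\bar Z_j^2$ from $Z_j^2$ by replacing $\chi_j$ with $\bar\chi_j$, and each $|\partial^lz_j|$ with its supremum over $|\theta|\le1/N$.

On this ball, the angle between $x$ and $\alpha$ changes by at most $C/N$, so it crosses a bounded number of knots. Hence $\|\bar\chi_j\|_2\le C$ and $\|\bar\chi_j\|_3\le Cn^{1/6}$. By (B.9), (T3) and (T5), $\|\bar Z_j\|_3\le C$. Set
$$A=1+|L|^2+J^2+\sum_jw_j\bar Z_j^2+\frac{|D|}{r_n},\qquad w_j=\frac{n^{-1}h_j^{-2}+n^{-1/2}h_j^{-1}\delta_j}{r_n}.$$
By (B.3), $\sum w_j\le C$, so $\|A\|_{3/2}\le C$.

Define $A_i$ by deleting the $i$th summand from every sample sum in $A$. Let $\Upsilon$ be $|L|$, $J$, or the square root of one of the terms of $\bar Z_j^2$, and let $\Upsilon_i$ be its deleted version. The triangle inequality gives $|\Upsilon-\Upsilon_i|\le\upsilon(O_i)$, where $\|\upsilon\|_2\le Cn^{-1/2}$ and $\|\upsilon\|_3\le Cn^{-1/3}$. By independence,
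$$\|\Upsilon^2-\Upsilon_i^2\|_{3/2}\le2\|\Upsilon_i\|_{3/2}\|\upsilon\|_{3/2}+\|\upsilon\|_3^2\le Cn^{-1/2}.$$
Together with Step 3, this proves $\|A-A_i\|_{3/2}\le Cn^{-1/2}$.

*Step 5: expansion of the estimator.* Intersect the event of Lemma 3 with the events
$$r_nA\le1,\qquad|U|\le1,\qquad\sup_\alpha|(\mathbb P_n-\mathbb E)(e^2-Y^2)|\le n^{-1/4}.$$
By Markov's inequality and (T3), the intersection has probability at least $1-Cr_n$. We work on it.

By (B.8) and Lemmas 1 and 3, $Q-(\mathbb P_n-\mathbb E)Y^2$ is uniformly within $Cn^{-c}$ of $R$. So Assumption 1 puts every minimizer $\hat\theta$ in $\{|\theta|<\theta_*\}$. On this ball, $|\nabla^2Q-\nabla^2R|\le Cn^{-c}+\sqrt{r_n}$, so $Q$ is strongly convex. Hence $\nabla Q(\hat\theta)=0$ and $|\hat\theta|\le C|\nabla Q(0)|$.

By (B.12) and Lemma 3, $|\sqrt n\nabla Q(0)-L-U|\le Cr_nA$. Consequently
$$\sqrt n|\hat\theta|\le C(1+|L|)\le Cr_n^{-1/2}\le C\sqrt n\,N^{-3/2},$$
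and $|\hat\theta|\le1/N$.

Lemma 1(c) gives $|\nabla^2R_N(\theta)-H|\le Cr_n(1+\sqrt n|\theta|)$. With Lemma 3 and the definition of $A$, this yields $|\nabla^2Q(\theta)-H|\le Cr_nA$ for $|\theta|\le|\hat\theta|$. Integrating the Hessian from $0$ to $\hat\theta$, we obtain

$$|\sqrt n\,H\hat\theta+L+U|\le Cr_nA(1+|L|). \tag{B.14}$$

For $v\ne0$, put $\varsigma^2=v^\top H^{-1}W_NH^{-1}v$ and $w=-H^{-1}v/\varsigma$. By Lemma 2, $|w|\le C$. Apply Lemma 4 to $S=\sqrt n\,v^\top\hat\theta/\varsigma$, with the vector $(w^\top\psi,\psi)$, the kernel $w^\top\kappa$, and a constant multiple of $A$. Its hypotheses are Steps 2 and 4 and (B.14). Finally, by Lemma 2, replacing $\varsigma^2$ with $v^\top\Sigma v$ changes the Kolmogorov distance by at most $Cr_n$. □

### B.4. Proof of Theorem 2

**Proof.** The upper bound is Theorem 1 with $\lambda=\iota=1$ and the stated $N$.

For the lower bound, we show that too accurate a normal approximation would yield a test more powerful than the Neyman–Pearson test. Bounding estimators through such tests goes back at least to Pfanzagl (1970). Our alternatives add a random-sign perturbation, of the kind used by Bickel and Ritov (1988), to a parametric shift.

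*Step 1: the laws.* Let $X$ be uniform, $\pi_t=1/K$, $\sigma_t=1$ and $\epsilon\sim\mathcal N(0,1)$. Let $m_t=m$ for all $t$.

Put $\alpha(\vartheta)=(\sin\vartheta,0,\dots,0,\cos\vartheta)^\top$, and fix $\vartheta_0\in(-\pi/2,0)$ with $\cos\vartheta_0>c_\Theta$. Write
$$u=\alpha(\vartheta_0)^\top x,\qquad y=\alpha'(\vartheta_0)^\top x,\qquad\nu=\mathbb Ey^2,\qquad\tau=(n\nu)^{-1/2}.$$
Let $f_1$ be the density of $u$, and put $f_2(u)=\mathbb E(y^2\mid u)f_1(u)$.

Let $N=\lfloor n^{3/(4s+4)}\rfloor$, and fix $\delta\in(0,1]$. Put $a=\delta N^{-s}$ if $s<7/2$, and $a=0$ otherwise. The constants below do not depend on $\delta$.

Choose a smooth $\phi$ supported in $(0,1)$ with $\int\phi'^2=1/2$. For $\omega\in\{-1,1\}^N$, define
$$\phi_\omega(u)=a\sum_{j=1}^N\omega_j\phi(2Nu-j+1),\qquad w_\omega(x)=\phi_\omega(u)+\frac{y\,\phi_\omega'(u)}{Nf_2(u)}.$$
Then $w_\omega=\sum\omega_jw_j$, where the $w_j$ are bounded by $Ca$ and supported on disjoint slabs of probability at most $C/N$. Also $\|w_\omega\|_{C^l}\le CaN^l$ for $0<l\le4$, $\mathbb E(yw_\omega)=0$, and $\int\phi_\omega'^2=a^2N^2$.

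Let $P_*$ have $m=u$, and let $P_\omega$ have $m=u+\tau y+w_\omega$.

*Step 2: their indices.* Under $P_*$, we have $R(\alpha)=1+\nu-\nu\{\alpha^\top\alpha(\vartheta_0)\}^2$. Assumption 1 holds, $\alpha_0=\alpha(\vartheta_0)$, and direct calculation gives $\Sigma_{11}=\cos^2\vartheta_0/\nu$.

Under $P_\omega$, write $u+\tau y=\beta^\top x$. Then
$$R(\alpha)=\text{const}-\nu(\beta^\top\alpha)^2-2(\beta^\top\alpha)\,\alpha^\top\mathbb E(Xw_\omega)-\mathbb E(\Pi_\alpha w_\omega)^2.$$
The last two terms and their first two derivatives are $O(a+a^2N^2)=o(r_n^*)$. So, up to a constant, $R$ converges with two derivatives to its counterpart under $P_*$. Hence $P_\omega\in\mathcal P_{s,1}$ for large $C_0$ and $n$.

By reflection symmetry in the coordinates $2,\dots,p-1$, the unique minimizer has the form $\alpha(\vartheta_\omega)$. Along the curve $\alpha(\vartheta)$,
$$R''(\vartheta)=2\nu+O(\tau^2+|\vartheta-\vartheta_0|^2+a+a^2N^2).$$

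At $\vartheta_0$, the best link is $g(u)=u+\phi_\omega(u)$. We have $R(\vartheta)\le\mathbb E\{Y-g(\alpha(\vartheta)^\top X)\}^2$, with equality at $\vartheta_0$, so the two derivatives agree there:
$$R'(\vartheta_0)=-2\int(\tau f_2+\phi_\omega'/N)(1+\phi_\omega')\,du=-2\{\nu\tau+a^2N+O(\tau a)\}.$$
It follows that $\vartheta_\omega-\vartheta_0=(\tau+a^2N/\nu)\{1+o(r_n^*)\}$, uniformly in $\omega$. Therefore
$$\frac{\sin\vartheta_\omega-\sin\vartheta_0}{\tau\cos\vartheta_0}=1+\frac{a^2N}{\nu\tau}+\frac\tau2|\tan\vartheta_0|+o(r_n^*)\ge1+\Delta,\qquad\Delta=c\,\delta^2r_n^*.$$
The gain $\Delta$ comes from the second term if $s<7/2$, and from the third term otherwise.

*Step 3: a test.* Let $\tilde\alpha$ be any estimator, and let $d$ be the largest value of $d_n(\tilde\alpha,P)$ over $P_*$ and the $P_\omega$. Let $\bar P$ be the uniform mixture of the sample laws under $P_\omega$. The event $\mathcal T=\{\tilde\alpha_1>\sin\vartheta_0+(1+\Delta)\tau\cos\vartheta_0\}$ satisfies

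$$P_*(\mathcal T)\le1-\Phi(1+\Delta)+d,\qquad\bar P(\mathcal T)\ge\tfrac12-d. \tag{B.15}$$

The second inequality holds because the threshold is at most the first coordinate of every alternative index.

*Step 4: a bound for all tests.* Put $k_0=\exp(1/2)$. For $Z\sim\mathcal N(0,1)$, let
$$\Psi(\ell,q)=\mathbb E\{\ell\exp(\sqrt qZ-q/2)-k_0\}_+.$$
Then $\Psi(1,1)=\frac12-k_0\{1-\Phi(1)\}$. Also
$$\partial_\ell^2\Psi=\frac1{\ell\sqrt q}\,\Phi'\left(\frac{\log\ell+(q-1)/2}{\sqrt q}\right)$$
is bounded for $\ell>0$ and $q\in[1/2,2]$.

Condition on the design, and write $\mathbf y,\mathbf w_j,\mathbf w_\omega\in\mathbb R^n$ for the vectors of sample values. Put $q=\tau^2|\mathbf y|^2$, so that $\mathbb Eq=1$ and $\operatorname{Var}q\le C/n$. Outside an event of probability $C/n$, we have $q\in[1/2,2]$, and each slab contains at most $Cn/N$ points. Consider such a design.

Replace each $\mathbf w_j$ by its projection orthogonal to $\mathbf y$. This changes the conditional law under $P_\omega$ by at most $|\mathbf y^\top\mathbf w_\omega|/|\mathbf y|$ in total variation. Since $\mathbb E(yw_\omega)=0$, the average cost is at most $Ca$.

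After this replacement, the likelihood ratio of the mixture to $P_*$ factors as $\exp(\sqrt qZ-q/2)\,\mathcal M$. Under $P_*$, the factor $\mathcal M$ is independent of $Z$ and has mean one.

The Gram matrix $\Gamma$ of the projected $\mathbf w_j$ satisfies $0\preceq\Gamma\preceq C(na^2/N)I$. Let $\omega,\omega'$ be independent sign vectors. Two applications of $\cosh x\le\exp(x^2/2)$ replace them by Gaussian vectors, giving
$$\operatorname{Var}\mathcal M=\mathbb E\exp(\omega^\top\Gamma\omega')-1\le\det(I-\Gamma^2)^{-1/2}-1\le Cn^2a^4/N\le C\delta^4r_n^*.$$

For any test, the conditional power minus $k_0$ times the conditional size is at most
$$\mathbb E\Psi(\mathcal M,q)\le\Psi(1,q)+C\operatorname{Var}\mathcal M.$$
The function $\Psi(1,\cdot)$ is bounded, and smooth near $1$, so $\mathbb E\Psi(1,q)\le\Psi(1,1)+C/n$. Averaging over the design yields
$$\bar P(\mathcal T)-k_0P_*(\mathcal T)\le\Psi(1,1)+C(\delta^4r_n^*+a+n^{-1}).$$

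Comparing with (B.15),
$$(1+k_0)d\ge k_0\{\Phi(1+\Delta)-\Phi(1)\}-C(\delta^4r_n^*+a+n^{-1})\ge\{c\delta^2-C\delta^4-o(1)\}r_n^*.$$
A sufficiently small fixed $\delta$ completes the proof. □

### B.5. Proof of Theorem 3

**Proof.** Let $X$ be uniform, $\pi_t=1/K$, $m_t(x)=x_p$ and $\epsilon\sim\mathcal N(0,1)$. Then $\alpha_0=(0,\dots,0,1)^\top$ and $H=2\nu I$. We use $\nu,f_1,f_2$ from Section B.4.

Choose a smooth $v_0:[-1,1]\to[0,1]$ equal to one on $[\cos\varphi_0,1]$ and to zero on $[-1,\cos2\varphi_0]$. Put $v=v_0-\int v_0f_1$, and pick points $u_j\in I_j$.

For large $N$, a fraction at least $c\varphi_0^{1/\rho}$ of the $u_j$ lie in $[\cos\varphi_0,1]$, whereas $\int v_0f_1\le C\varphi_0^{p+1}$. Since $1/\rho<p+1$, a small fixed $\varphi_0$ gives $\sum_jv(u_j)\asymp N$.

Put $\tilde v(u)=-f_2(u)^{-1}\int_{-1}^uvf_1$. This function is smooth on $[-1,1]$, because $\int vf_1=0$, $f_1\propto(1-u^2)^{(p-1)/2}$ and $f_2\propto(1-u^2)^{(p+1)/2}$. Take $\sigma_t^2(x)=1+\delta x_1\tilde v(x_p)$ with a small fixed $\delta>0$.

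For this law, $G$ does not depend on $\alpha$, and $\gamma_N=m_T$ at $\alpha_0$. Integration by parts gives $\partial\Omega/\partial\alpha_1=\delta\,\mathbb E\{bb^\top v(X_p)\}$ at $\alpha_0$. This differs from $\delta\operatorname{diag}\{v(u_j)\}G$ by a matrix $\prec h_j$. Hence
$$\mathbb E\Xi_1=\delta\sum_jv(u_j)+O(1),\qquad\mathbb ED_1\asymp N/\sqrt n.$$

Now repeat Section B.3 with $D-\mathbb ED$ in place of $D$ in the definition of $A$, and with $r_n$ replaced by
$$r_n'=n^{-1/2}+N^3/n+\sqrt n\,N^{1-2s}+Nn^{-1/2-c}=o(N/\sqrt n).$$
This is permitted because $\lambda$ entered the bounds only through (B.13), and $|\mathbb ED|\le C$. Inequality (B.14) becomes
$$|\sqrt nH\hat\theta-\mathbb ED+L+U|\le Cr_n'A(1+|L|).$$

By Lemmas 2 and 4, $\sqrt n\hat\theta_1$ is within Kolmogorov distance $Cr_n'$ of $\mathcal N(\mathbb ED_1/(2\nu),\Sigma_{11})$. This gives $d_n\ge cN/\sqrt n$ for large $n$. Theorem 1 gives the matching upper bound. □
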